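# The Price of Monotonicity in Kidney Exchange with Immunosuppressants

Claude

*Autonomous unpublished manuscript*

## Abstract

Immunosuppressants allow a recipient to accept a kidney that she would otherwise reject. Aziz, Cseh, Dickerson, and McElfresh (2021) maximize the number of transplants for any given supply of these drugs in the Silver Bullet model, where one suppressant overcomes any incompatibility. An optimal allocation, however, may take a transplant away from a recipient when the supply grows. We determine the worst-case cost of forbidding this, for markets of $n$ incompatible pairs with no bound on the cycle length. In the Silver Bullet model, the best deterministic monotone rule loses a factor of $\Theta(n^{1/5})$, and a rule with this guarantee runs in polynomial time. Requiring Pareto optimality raises the loss to $\Theta(\sqrt n)$. Lotteries lower it to $\Theta(\log n)$ if monotonicity must hold ex post, and to $(1+o(1))\ln n/\ln\ln n$ if it must hold ex ante. In the general model, the loss is $\Theta(n)$ without lotteries and $\Theta(\log n)$ with them. None of the lower bounds needs a complexity assumption.

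## Introduction

A kidney exchange lets recipients with willing but incompatible donors trade those donors. Immunosuppressants, or suppressants for short, enlarge the set of possible trades. One well-placed suppressant can close a long exchange cycle in which all other transplants are compatible.

Aziz et al. (2021) ask for mechanisms in this setting with good computational, incentive, and monotonicity properties. Their theorems concern computation. In particular, they find an optimal allocation for every supply $h$ of suppressants in the Silver Bullet model. Each supply is treated separately, so a recipient who is served under supply $h$ may be dropped under supply $h+1$. She then has a reason to oppose a larger drug budget, and a program that expects more suppressants cannot promise her a kidney.

We ask how much of the optimum survives if a larger supply may never cost anyone her transplant. We call the worst-case loss factor the *price of monotonicity*.

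**Contributions.** Table 1 gives the price for four versions of the requirement. All entries concern markets of incompatible pairs without a bound on the cycle length.

| Monotonicity requirement | Silver Bullet model | General model (Theorem 1) |
|---|---|---|
| with Pareto optimality, lotteries allowed or not | $\Theta(\sqrt n)$ (Theorem 2) | $\Theta(n)$ |
| deterministic | $\Theta(n^{1/5})$ (Theorems 3 and 4) | $\Theta(n)$ |
| random, ex post | $\Theta(\log n)$ (Theorem 5) | $\Theta(\log n)$ |
| random, ex ante | $(1+o(1))\frac{\ln n}{\ln\ln n}$ (Theorem 6) | $\Theta(\log n)$ |

*Table 1: The price of monotonicity in markets with $n$ pairs.*

Thus the Silver Bullet algorithm cannot be made monotone at the cost of a constant factor, even with lotteries and unlimited running time.

Our main result is the exponent $1/5$. The lower bound uses a market in which the only good allocation without suppressants cuts every long path into short pieces. The upper bound first divides the market among several supplies by cake cutting, and then reroutes the compatible cycles so that they do little damage to any share. We also separate ex post from ex ante monotonicity, using a market in which paths cannot overtake each other. The entries for the general model are elementary and serve as a comparison.

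## Related Work

Heo, Hong, and Chun (2021) study the Silver Bullet setting axiomatically. The requirement that the arrival of suppressants should harm nobody comes from their work, which contains impossibility results as well as rules with this property. Andersson and Kratz (2020) treat pairwise exchange with half-compatible donors. Aziz et al. (2021) and Delorme, Liu, and Manlove (2025) optimize for a fixed supply. We know of no earlier tight bounds on the transplants lost to monotonicity in the supply.

The closest quantitative result is due to Turhan (2026). He studies pairwise exchange with outside options, each of which serves one patient and creates no new exchange. If patients care only about receiving a transplant, monotonicity is free in his model. If they prefer an exchange, the best monotone rules guarantee $2/3$ of the optimum deterministically and $7/9$ with lotteries. In our model suppressants do create exchanges, and the loss is unbounded even when all transplants are equally good.

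In incremental maximization, Bernstein, Disser, and Groß (2017) obtain a constant ratio for a broad class of problems. Their growing set only has to *contain* a good feasible solution, whereas we must keep serving everyone. Our lower bounds for lotteries share a feature with theirs: they offer competing options of increasing size and decreasing density.

We use several standard tools. These are the moving knife (Dubins and Spanier 1961), the implementation of fractional flows by lotteries (see Budish et al. 2013), and Vitali's greedy covering argument. Minimizing the number of arcs outside a fixed path system is a familiar device in the study of directed linkages (see Reed et al. 1996).

## Model and Concepts

A market has a set $V$ of $n$ recipient-donor pairs, and no recipient is compatible with her own donor. For each recipient, every donor is *compatible*, *half-compatible*, or *incompatible*. A half-compatible transplant uses one suppressant. We consider two of the models of Aziz et al. (2021).

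1. **SBM (Silver Bullet model):** every donor who is not compatible is half-compatible.
2. **GM (General model):** there is no such restriction.

An *allocation* serves a set $S\subseteq V$ by assigning the donors of $S$ bijectively to the recipients of $S$, with no incompatible transplant. Let $M_h$ be the largest number of recipients who can be served with at most $h$ suppressants.

A *schedule* specifies, for each supply $h\ge0$, an allocation using at most $h$ suppressants. We write $S_h$ for the set that it serves. A schedule is *monotone* if $S_0\subseteq S_1\subseteq\cdots$. Donors may be reassigned freely as $h$ grows. A schedule is *Pareto optimal* if, for each $h$, no strict superset of $S_h$ can be served with $h$ suppressants.

A *random schedule* is a probability distribution over schedules. It is Pareto optimal if every schedule in its support is. Monotonicity now has two versions.

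1. **Ex post:** every schedule in the support is monotone.
2. **Ex ante:** $\Pr[v\in S_h]$ is nondecreasing in $h$ for every $v\in V$.

The first implies the second. The *ratio* of a schedule is the least $\rho$ such that $\rho\cdot\mathbb E|S_h|\ge M_h$ for all $h$. The *price* of a requirement is the maximum, over markets with $n$ pairs, of the best ratio of a schedule that meets it.

These definitions use coarse preferences, under which all transplants are equally good. If recipients prefer compatible kidneys, monotonicity becomes more demanding, so our lower bounds still apply.

**Example 1.** Consider an SBM market whose compatible donations are $1\to2\to3\to4\to5$ and $3\to6\to3$. Without suppressants, the only nonempty allocation serves $\{3,6\}$. With one suppressant, the only optimal allocation serves $\{1,\dots,5\}$, so recipient 6 loses her kidney. If she keeps it, at most four recipients are served.

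## A Graph Theoretic View

### Packings

Let $G$ be the digraph on $V$ with an arc $uv$ whenever the donor of $u$ is compatible with the recipient of $v$. A *packing* $A$ is a collection of vertex-disjoint directed paths and cycles in $G$, where a single vertex counts as a path. We write $|A|$ for its number of vertices. A *cycle packing* has no paths, and a *path packing* has no cycles.

In SBM, a set can be served with $h$ suppressants exactly when it is the vertex set of a packing with at most $h$ paths. In one direction, delete the half-compatible transplants. In the other, let the last donor of each path give to its first recipient. Keeping all cycles and the $h$ longest paths of an optimal packing shows that, in SBM,
$$M_h\ge \frac hj\,M_j\qquad(1\le h\le j).\tag{1}$$

**Lemma 1.** *Give the vertices weights $\sigma_v\in[0,1]$ and the arcs weights $\xi_e\ge0$. Suppose that the weight entering each $v$ and the weight leaving it are each at most $\sigma_v$, and that $\sum_v\sigma_v-\sum_e\xi_e\le h$ for an integer $h$. Then $(\sigma,\xi)$ is a convex combination of incidence vectors of packings with at most $h$ paths.*

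*In particular, if a closed walk of length $\ell$ visits each vertex at most twice, then its arcs contain a cycle packing with at least $\ell/2$ vertices.*

*Proof.* Split each $v$ into an arc $v^-v^+$ with capacity 1 and flow $\sigma_v$. Put flow $\xi_{uv}$ on $u^+v^-$. Restore flow conservation using arcs $sv^-$ and $v^+t$ and an arc $ts$ of capacity $h$, where $s,t$ are new vertices. A circulation in a network with integer capacities is a convex combination of integral ones, and these correspond to the desired packings. For the last statement, apply this with $h=0$ to one half of the walk. ∎

Our lower bounds in SBM use *hub markets*. Such a market consists of vertices called *hubs* and disjoint nonempty paths of other vertices, called *segments*. A segment from hub $a$ to hub $b$ is attached by an arc from $a$ to its first vertex and an arc from its last vertex to $b$. There are no other arcs. A one-vertex segment is a *guard*. We add isolated vertices to reach exactly $n$ pairs. A packing *touches* a segment if it contains one of its vertices.

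**Lemma 2.** *In a market with $N$ hubs, a packing with at most $h$ paths touches at most $N+h$ segments and isolated vertices in total.*

*Proof.* Consider the first covered vertex of each of them. It either starts a path or is the successor of a hub, and each hub has at most one successor. ∎

### Two Benchmarks

**Theorem 1.** *In GM, the price is $\Theta(n)$ for deterministic monotone schedules. It is also $\Theta(n)$ for Pareto optimal monotone schedules, whether deterministic or random. For ex post and for ex ante monotonicity it is $\Theta(\log n)$.*

*Proof.* In both constructions, all unmentioned donations are incompatible.

Take a compatible 2-cycle and an $(n-1)$-cycle with one half-compatible transplant, sharing one pair. A deterministic schedule of finite ratio executes the 2-cycle at supply 0, and so does a Pareto optimal one. Monotonicity forces the same at supply 1, so the ratio is at least $(n-1)/2$. Conversely, choosing each $S_h$ as a maximal servable superset of $S_{h-1}$, with $S_{-1}=\emptyset$, gives a Pareto optimal schedule of ratio at most $n$.

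For the random upper bound, let $\eta=\sum_{k=1}^n1/k$ and draw $k\in\{1,\dots,n\}$ with probability $1/(k\eta)$. Serve nobody until $M_h\ge k$. At that supply choose an optimal allocation, and keep it for all larger supplies. This is ex post monotone, and $\mathbb E|S_h|\ge\sum_{k\le M_h}k/(k\eta)=M_h/\eta$.

For the random lower bound, take $T=\lfloor\log_2n\rfloor-1$ cycles that share one pair and are otherwise disjoint. Cycle $t\in\{1,\dots,T\}$ has $2^t$ pairs and needs $t$ suppressants. Let $p_t$ be its probability at supply $T$, so $\sum_tp_t\le1$. Each cycle has a private recipient, so ex ante monotonicity gives $2^t/\rho\le\sum_{i\le t}p_i2^i$. Dividing by $2^t$ and summing over $t$ yields $T/\rho\le2$. ∎

From now on we work in SBM. The next lower bound also applies to the two-stage procedure that first clears the market without suppressants, even if the second stage may reassign all donors.

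**Theorem 2.** *In SBM, the price of monotonicity together with Pareto optimality is $\Theta(\sqrt n)$. This holds for deterministic, ex post, and ex ante monotone schedules.*

*Proof.* Take hubs $0,\dots,k$, where $k=\Theta(\sqrt n)$. Add a guard from each hub to itself, and a segment of $k$ vertices from hub $i-1$ to hub $i$ for $1\le i\le k$. The only cycles are the $k+1$ disjoint 2-cycles. Pareto optimality forces all guards to be served at supply 0, and hence also at supply 1. Lemma 2 then gives $|S_1|\le3k+2$, whereas $M_1\ge k^2$.

For the upper bound, let $S_h$ be a largest servable superset of $S_{h-1}$, and put $s_h=|S_h|$. This schedule is Pareto optimal, and $s_0=M_0$. Fix $0\le i<h$. Deleting $S_i$ from an optimal packing for supply $h$ leaves at least $M_h-s_i$ vertices, on cycles and at most $h+s_i$ paths. Adding these cycles and the longest path to $S_i$ costs at most one suppressant. Hence
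$$s_{i+1}-s_i\ge\frac{M_h-s_h}{h+s_h}.$$
Summing over $i$ gives $M_h\le2s_h+s_h^2/h\le3s_h^2$. Therefore $M_h\le\sqrt{3n}\,s_h$. ∎

## Deterministic Schedules

Without Pareto optimality, a schedule can give up some transplants at supply 0 to leave room for later ones. We show that this lowers the exponent to exactly $1/5$.

### The Lower Bound

**Theorem 3.** *There are SBM markets with $n$ pairs in which every deterministic monotone schedule has ratio $\Omega(n^{1/5})$.*

*Proof.* Fix $q\ge2$. Create a hub $(i,j)$ for each row $1\le i\le q^2$ and each level $0\le j\le q$. There are $N\le2q^3$ hubs. We add three kinds of segments.

- A *row segment* with $q^2$ vertices leads from $(i,j-1)$ to $(i,j)$, for all $i$ and all $j\ge1$.
- List the hubs by decreasing level, and by increasing row within a level. A guard leads from each hub to the next one in the list.
- One *long segment* with $q^4$ vertices leads from the last hub $(q^2,0)$ to the first hub $(1,q)$.

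Before padding, the market has at most $6q^5$ vertices. The hubs, the guards, and the long segment form a cycle $C$, so $M_0\ge q^4$. The rows form $q^2$ disjoint paths, so $M_{q^2}\ge q^5$.

Fix $1\le j\le q$. Exactly one segment leads from a level at least $j$ to a level below $j$. A cycle packing therefore uses at most one segment that crosses this cut upwards. The long segment crosses all $q$ cuts upwards.

If the packing at supply 0 avoids the long segment, it uses at most $q$ row segments. Then $|S_0|\le q^3+2N\le5q^3$, and the ratio is at least $q/5$.

Otherwise it uses no row segment, so it equals $C$. By monotonicity, the packing at supply $q^2$ touches all $N$ segments of $C$. By Lemma 2, it touches at most $q^2$ further segments and isolated vertices. Hence $|S_{q^2}|\le2N+2q^4\le6q^4$, and the ratio is at least $q/6$. ∎

### Dividing the Market among Supplies

Optimal packings for different supplies may overlap heavily. The next lemma extracts disjoint parts of them without creating many new paths.

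**Lemma 3.** *Given positive integers $h_1,\dots,h_T$, one can find in polynomial time pairwise vertex-disjoint path packings $P_1,\dots,P_T$ such that $P_t$ has at most $3h_t$ paths and*
$$|P_t|\ge\left\lfloor\frac{M_{h_t}-3M_0}{T}\right\rfloor.$$

*Proof.* The number $M_0$ is the maximum weight of a perfect matching between donors and recipients, where a compatible donation has weight 1 and keeping one's own donor has weight 0. By duality for bipartite matching, there are integers $\alpha_v,\pi_v$ such that

- $\alpha_u+\pi_v\ge1$ for every arc $uv$;
- $y_v:=\alpha_v+\pi_v\ge0$ for every $v$;
- $\sum_vy_v=M_0$.

Call $\pi_v$ the *level* of $v$. Every arc $uv$ satisfies $\pi_v\ge\pi_u+1-y_u$. For each integer $\theta$, let
$$D_\theta=\{u:\pi_u-y_u<\theta\le\pi_u\}.$$
Then $\sum_\theta|D_\theta|=M_0$, and
$$\text{every arc $uv$ with $\pi_v\le\theta\le\pi_u$ has $u\in D_\theta$.}\tag{2}$$
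Order $V$ by level, breaking ties arbitrarily. For each $t$, delete the cycles from an optimal packing for supply $h_t$. This leaves a path packing $A_t$ with $|A_t|\ge M_{h_t}-M_0$. Call a vertex $v$ of $A_t$ *$t$-good* if $|D_{\pi_v}|\le h_t$.

*At most $2M_0$ vertices of $A_t$ are not $t$-good.* Fix $\theta$, and consider the maximal subpaths of $A_t$ on levels at most $\theta$. Each begins at the start of a path or is entered from a higher level. By (2), their number is at most $h_t$ plus the number of vertices of $D_\theta$ above level $\theta$. A vertex of $A_t$ on level $\theta$ either lies in $D_\theta$, or has $y=0$ and ends one of these subpaths. So level $\theta$ holds at most $h_t+|D_\theta|$ vertices of $A_t$. If $|D_\theta|>h_t$, this is less than $2|D_\theta|$. Summing over these levels proves the claim.

*An interval of the order with $t$-good endpoints meets $A_t$ in at most $3h_t$ paths.* Each of these paths begins at a start of $A_t$, is entered from the right, or is entered from the left. By (2) at the right endpoint, at most $h_t$ are entered from the right. Let $L$ be the set of vertices to the left of the interval. The number of arcs of $A_t$ leaving $L$ is at most the number of starts in $L$ plus the number of arcs of $A_t$ entering $L$. By (2) at the left endpoint, the latter number is at most $h_t$. There are at most $h_t$ starts altogether, which proves the claim.

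Let $g_t\ge M_{h_t}-3M_0$ be the number of $t$-good vertices, and put $k_t=\lfloor g_t/T\rfloor$. Indices with $k_t=0$ receive the empty packing, and the others wait. Scan the order from the left. As soon as the current interval contains $k_t$ vertices that are $t$-good, for some waiting $t$, give the interval to one such $t$ and begin a new interval. Every other waiting index $t'$ loses at most $k_{t'}$ of its good vertices in this step. Thus all waiting indices are eventually served.

Finally, trim the interval of $t$ to its first and last $t$-good vertices, and let $P_t$ be the restriction of $A_t$ to it. ∎

### Choosing the Compatible Cycles

Lemma 3 provides nothing at supply 0. For that we need a cycle packing $Z$ that leaves the packings $P_t$ useful. We call the components of $P_t-Z$ its *pieces*.

**Lemma 4.** *Let $P_1,\dots,P_T$ be pairwise vertex-disjoint path packings, where $P_t$ has $p_t$ paths. Let $B=2T+2$, and let $x$ be an integer with $1\le x\le M_0/B$. One can find in polynomial time a cycle packing $Z$ with $|Z|\ge x$ such that, for every $t$:*

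*(a) $P_t-Z$ has at most $2p_t+3Bx$ pieces;*

*(b) some set of at most $2p_t$ of these pieces contains at least $|P_t|/2-2Bxp_t-|Z|$ vertices.*

*Proof.* Let $P$ be the union of the packings $P_t$, and call an arc *foreign* if it is not an arc of $P$. Every cycle has a foreign arc. Call a cycle packing *large* if it has at least $Bx$ vertices or contains a cycle with at least $x$ vertices. Since $M_0\ge Bx$, a large packing exists. Choose a large packing $Y$ with the fewest foreign arcs.

For a path or cycle $Q$, let $Q[a,b]$ be its directed subpath from $a$ to $b$. The *span* of a packing on a path $Q$ of $P$ is the subpath of $Q$ from the first to the last common vertex. It is empty if there is no common vertex. Outside the span of $Z$, the path $Q$ has at most two pieces. These pieces will give (b).

**Case 1: $Y$ contains a cycle with at least $x$ vertices.** By minimality, $Y$ is this single cycle. Put $Z=Y$.

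Suppose that $k\ge1$ pieces lie inside spans. Each lies on some path $Q$ between consecutive common vertices $a,b$ of $Q$ and $Z$. It defines the cycle $Q[a,b]\cup Z[b,a]$. Different pieces have different vertices $a$, so the circular intervals $Z[b,a]$ cover at least $k$ vertices.

Repeatedly select a longest remaining interval and discard all intervals that meet it. Together, the selected interval and those discarded with it cover at most three times as many vertices as the selected one. The selected cycles therefore form a packing with at least $k/3$ vertices.

All foreign arcs of this packing belong to $Z$. For each selected piece, the arc of $Z$ leaving $a$ is foreign and is not used. By minimality the packing is not large, so $k<3Bx$. This proves (a).

Now let $Q[a,b]$ be a span that contains a vertex outside $Z$. Then $Z[a,b]\ne Q[a,b]$, so $Z[a,b]$ has a foreign arc. The closed walk formed by $Q[a,b]$ and $Z[b,a]$ avoids this arc and visits each vertex at most twice. By Lemma 1 and minimality, its length is less than $2Bx$. Hence every span has at most $2Bx$ vertices or consists of vertices of $Z$. The spans on $P_t$ thus contain at most $2Bxp_t+|Z|$ vertices, which proves (b).

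**Case 2: all cycles of $Y$ have fewer than $x$ vertices.** Delete one cycle to obtain $Y'$, so that $|Y'|>(2T+1)x$. A cycle packing that uses only arcs of $P\cup Y'$ has fewer foreign arcs than $Y$. It therefore has fewer than $Bx$ vertices.

For cycles $C,C'$ of $Y'$, possibly equal, write $C\prec C'$ if some path of $P$ visits a vertex of $C'$ at least $2Bx$ steps after a vertex of $C$. We claim that this relation is acyclic.

Suppose not, and take a shortest cyclic sequence $C_1\prec\cdots\prec C_m\prec C_1$, where $m\ge1$. Let $Q_i[a_i,b_i]$ witness $C_i\prec C_{i+1}$, with indices modulo $m$. The cycles $C_i$ are distinct. The paths $Q_i$ are distinct too: if $Q_i=Q_k$ for $i\ne k$, and $a_i$ comes before $a_k$, then $C_i\prec C_{k+1}$, which gives a shorter sequence.

Join the paths $Q_i[a_i,b_i]$ by the paths $C_{i+1}[b_i,a_{i+1}]$. The result is a closed walk of length at least $2Bx$ that visits each vertex at most twice. Lemma 1 gives a cycle packing in $P\cup Y'$ with at least $Bx$ vertices, a contradiction.

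List the cycles of $Y'$ in a topological order of $\prec$. From the front of the list, cut off $T+1$ consecutive groups $Z_1,\dots,Z_{T+1}$ with $x\le|Z_g|<2x$. This is possible because each cycle has fewer than $x$ vertices and $|Y'|>(2T+1)x$. Remove the first $2Bx$ vertices from every span of $Z_g$, and call the union of what remains the *core* of $Z_g$.

The cores are disjoint. Indeed, suppose that a vertex of $Q$ lies in the cores of $Z_g$ and $Z_{g'}$. Then the last vertex of $Z_{g'}$ on $Q$ comes at least $2Bx$ steps after the first vertex of $Z_g$, so $g\le g'$. By symmetry, $g=g'$.

For each $t$, at most one core contains more than half of $P_t$. Some group therefore has a core containing at most half of every $P_t$. Let $Z$ be this group. Its spans on $P_t$ contain at most $|P_t|/2+2Bxp_t$ vertices, which proves (b). Since $|Z|<2x$, there are at most $p_t+2x$ pieces, which proves (a).

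For the running time, start with an optimal cycle packing as $Y$. Whenever a conclusion drawn from minimality fails, the argument above constructs a large packing with fewer foreign arcs in polynomial time. Replace $Y$ by it and restart. This happens at most $n$ times. ∎

### The Upper Bound

**Theorem 4.** *Every SBM market with $n$ pairs has a deterministic monotone schedule of ratio $O(n^{1/5})$. It can be computed in polynomial time, and it never changes a transplant planned for a smaller supply.*

*Proof.* Let $q=\lceil n^{1/5}\rceil$. Call a supply $h$ *rich* if $M_h\ge6M_0+14$. If $q<16$, then $n$ is bounded. If no supply is rich, then $n=M_n<6M_0+14$. In either case we obtain a constant ratio by choosing an optimal allocation at the first supply with $M_h>0$ and keeping it.

So assume $q\ge16$, and let $h^*\ge1$ be the least rich supply. Put $x=\lfloor M_0/q\rfloor$. Let $F$ consist of $h^*,qh^*,\dots,q^5h^*$, together with $x$ if $x$ is rich. Since $|F|\le7$, Lemma 3 gives disjoint path packings $P_h$ for $h\in F$. Each has at most $3h$ paths, and
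$$|P_h|\ge\lfloor M_h/14\rfloor\ge M_h/28.$$

We choose a cycle packing $Z$ and a number $w$ as follows.

- **Case I: $M_x\le qM_0$.** Let $Z$ be an optimal cycle packing, and let $w=M_0$.
- **Case II: $M_x>qM_0$.** Then $x\ge1$ and $M_0\ge16$, so $x$ is rich. Also $M_0/(2q)\le x\le M_0/16$. Obtain $Z$ from Lemma 4 with $T=7$ and $B=16$, adding an empty packing if $|F|=6$. Let $w=48x$.

In both cases $|Z|\ge M_0/(2q)$, and $P_h-Z$ has at most $6h+w$ pieces. Sort the pieces of all these packings by decreasing size. At supply $j$, the schedule serves $Z$ and the first $j$ pieces, or all pieces if there are fewer. Each piece is closed separately, so no transplant is ever changed.

Let $f(j)$ be the number of recipients served. Averaging over the pieces of $P_h-Z$ gives
$$f(j)\ge\frac{M_h}{28}\min\left\{1,\frac{j}{6h+w}\right\}\qquad(h\in F).\tag{3}$$
It suffices to prove $M_j=O(q)f(j)$ for $j\le n$.

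We always have $f(j)\ge M_0/(2q)$, and $f(j)\ge1$ for $j\ge1$. This settles $j=0$ and every other supply that is not rich. So let $j$ be rich. Since $h^*\le j\le q^5h^*$, there are $h,h'\in F$ with
$$j/q\le h\le j\le h'\le qj.$$

If $j>x$, then $w\le3qj$ in both cases. Applying (3) to $h'$ gives $f(j)\ge M_j/(252q)$.

If $j\le x$ in Case I, then $M_j\le M_x\le qM_0\le qf(j)$.

It remains to treat $j\le x$ in Case II. Here $q^2x\le qM_0<M_x\le q^5$, and in particular $x\le q^3$. Applying (3) to the supply $x$ gives
$$f(j)\ge\frac{M_x}{28}\cdot\frac{j}{54x}\ge\frac{q^2j}{1512}.$$
Put $\kappa=112\cdot96$. If $M_j\le\kappa q^3j$, this bound suffices. Otherwise (1) gives $M_h>\kappa q^3h\ge\kappa xh$. By Lemma 4(b), at most $6h$ pieces then contain at least
$$\frac{M_h}{56}-96xh-|Z|\ \ge\ \frac{M_h}{112}-|Z|$$
vertices. The schedule serves $Z$, and because $j\ge h$, its pieces contain at least one sixth of this number. Thus $f(j)\ge M_h/672\ge M_j/(672q)$, where the last step uses (1). ∎

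## Random Schedules

A single coin flip removes the polynomial loss.

**Corollary 1.** *Every SBM market has two deterministic monotone schedules whose uniform mixture has ratio $O(\log n)$. If $G$ is acyclic, one schedule suffices.*

*Proof.* Apply Lemma 3 to the supplies $1,2,4,\dots,2^{T-1}$, where $T=\lceil\log_2n\rceil+1$. Add all uncovered vertices as one-vertex paths. The first schedule serves the $j$ longest paths at supply $j$. For $1\le j\le n$, the packing of the supply in $[j,2j)$ shows that it serves at least
$$\max\left\{1,\ \frac16\left\lfloor\frac{M_j-3M_0}{T}\right\rfloor\right\}\ge\frac{M_j-3M_0}{12T}$$
recipients. The second schedule always serves the same optimal cycle packing. The mixture has ratio at most $24T$. If $G$ is acyclic, then $M_0=0$ and the second schedule is unnecessary. ∎

### Ex Post Monotonicity

More randomness does not improve on this order if monotonicity must hold ex post. The construction resembles a circular road with a single lane. A few paths can travel fast, and many paths can cover more distance in total at a lower speed. Since no path can overtake another, every subset of a slow family is slow.

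**Theorem 5.** *In SBM, the price of ex post monotonicity is $\Theta(\log n)$. The lower bound holds even if $G$ is acyclic.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, fix $T\ge1$ and put
$$m=4^T,\qquad \Lambda=2^T,\qquad K=Tm,\qquad U=\Lambda Km^2.$$
For $0\le t<T$, let $L_t=m/4^t$.

A *ring* is a set of $m$ hubs indexed by $\mathbb Z_m$. A *block* is a sequence of rings that contains $m2^t$ rings of type $t$ for each $0\le t<T$. The market is a sequence of $K$ blocks, with two kinds of segments.

- A guard leads from hub $c$ of each ring to hub $c$ of the next ring.
- Number the type-$t$ rings of the whole market $r=0,1,\dots$. In ring $r$ of type $t$, a *road* with $\Lambda$ vertices leads from hub $c-1$ to hub $c$, unless $c\equiv-r\pmod{L_t}$.

A ring of type $t$ splits into $4^t$ *runs* of $L_t$ hubs each, so the graph is acyclic. There are at most $2U$ hubs and guards, and at most $\Lambda U$ road vertices. The total is $2^{O(T)}$, so we may take $T=\Theta(\log n)$.

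The runs of a type-$t$ ring end at the positions where those of the next type-$t$ ring begin. Hence $4^t$ disjoint paths can cover all runs of type $t$, passing straight through the other rings. Each ring has at least $m/2$ roads, so
$$M_{4^t}\ge U2^t/2.\tag{4}$$

We will twice use the bound $\sum_t\min\{2^t/z,\,z/2^t\}\le4$, valid for all $z>0$. A path meets at most one run of each ring. The number of roads that $k$ paths touch in one block is therefore at most
$$\sum_tm2^t\min\{kL_t,m\}=m^2\sum_t\min\{k2^{-t},2^t\}\le4m^2\sqrt k.\tag{5}$$

Fix a deterministic monotone schedule, and let $A_t$ be its packing at supply $4^t$, for $0\le t<T$. Assign each guard to the block of the ring that it leaves. Call a block *clean* if it contains no endpoint of a path of any $A_t$. At most $2\sum_t4^t\le m$ blocks are not clean.

For a given block, let $d_t$ be the number of its roads touched by $A_t$, and define its *score* as $\sum_td_t/(m^22^t)$. By (5), every block has score at most $4T$. We claim that a clean block has score at most 20.

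A path that meets a clean block enters at its first ring and leaves through a guard after its last ring. Call its part inside the block a *trace*. By monotonicity, $A_{T-1}$ touches every segment of a trace of $A_t$. Since the block is clean, it traverses each of these segments together with both attaching arcs. Thus every trace of $A_t$ is contained in a trace of $A_{T-1}$. Distinct traces lie in distinct traces, because their last guards differ.

Let $A_{T-1}$ have $k$ traces. We may assume $1\le k\le m$. Lift their entry positions to integers
$$c_1<\cdots<c_k<c_{k+1}:=c_1+m,$$
and increase a position by one for each road traversed. Within a ring, trace $i$ cannot reach the entry position of trace $i+1$, since the paths are simple and disjoint. So the displayed inequalities persist from ring to ring. It follows that the numbers of roads on any two traces differ by less than $m$.

By (5), each trace therefore has at most $4m^2/\sqrt k+m\le5m^2/\sqrt k$ roads. As $A_t$ has at most $\min\{4^t,k\}$ traces, the score is at most
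$$5\sum_t\min\{2^t/\sqrt k,\ \sqrt k/2^t\}\le20.$$

The total score of all blocks is at most $20K+4Tm=24K$. Each $A_t$ covers at most $3U$ vertices outside the roads, including isolated vertices. Hence $\sum_t|A_t|/(U2^t)\le24+6$, and (4) gives
$$\sum_{t=0}^{T-1}\frac{|S_{4^t}|}{M_{4^t}}\le60.$$
This holds for every monotone schedule, and thus in expectation for every ex post monotone one. The ratio is therefore at least $T/60$. ∎

### Ex Ante Monotonicity

By Lemma 1, a lottery that respects the supply in expectation can be replaced by one that always respects it, without changing anyone's chance of a transplant. Ex ante monotone schedules can exploit this to gain a factor of order $\log\log n$.

**Theorem 6.** *In SBM, the price of ex ante monotonicity is $(1+o(1))\ln n/\ln\ln n$. The lower bound holds even if $G$ is acyclic.*

*Proof.* For the upper bound, let $n$ be large and put
$$K=\left\lceil\frac{\ln n}{(\ln\ln n)^2}\right\rceil,\qquad T=\lceil\log_Kn\rceil,\qquad\rho=\max\{T+1,2K\}.$$
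Then $\rho=(1+o(1))\ln n/\ln\ln n$. Let $A_0$ be an optimal cycle packing, and let $A_t$ be an optimal packing for supply $K^t$, for $1\le t\le T$.

Put $t(0)=0$. For $h\ge1$, let $t(h)$ be the largest $t\le T$ with $K^{t-1}\le h$. Then $|A_{t(h)}|\ge M_h$. At supply $h$, add up the incidence vectors of $A_0,\dots,A_{t(h)}$ and divide by $\rho$, obtaining $(\sigma,\xi)$. All vertex weights are at most 1. The quantity $\sum_v\sigma_v-\sum_e\xi_e$ is zero for $h=0$, and otherwise it is at most
$$\frac{K+\cdots+K^{t(h)}}{\rho}\le\frac{2K^{t(h)}}{2K}\le h.$$
Lemma 1 gives a lottery over packings with at most $h$ paths that serves each $v$ with probability $\sigma_v$. Draw from these lotteries independently for the different supplies. The probabilities $\sigma_v$ are nondecreasing in $h$, and their sum is at least $M_h/\rho$.

For the lower bound, let $T$ be large and now put $c=\lceil\ln T\rceil$, $K=c^2T$, and $N=K^T$. Take hubs $1,\dots,N$. For $0\le t<T$ and $1\le a\le N-K^t$, add a segment of type $t$ with $\lambda_t=c^{t+1}$ vertices from hub $a$ to hub $a+K^t$. This acyclic market has at most $3(Kc)^T$ vertices, so we may take $T=(1-o(1))\ln n/\ln\ln n$.

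The segments of type $t$ lie on $K^t$ disjoint paths. Thus
$$M_{K^t}\ge(1-1/K)N\lambda_t.$$
Moreover, any one path touches at most $N/K^i$ segments of type $i$, since their starting hubs are at least $K^i$ apart and lie in $\{1,\dots,N-K^i\}$.

Consider an ex ante monotone schedule of ratio $\rho$. Let $p_iN\lambda_i$ be the expected number of vertices on type-$i$ segments that it serves at supply $K^{T-1}$. Lemma 2 gives $\sum_ip_i\le1+1/K$.

At supply $K^t$, we bound the types $i\le t$ by monotonicity and the types $i>t$ by the number of paths. Hubs and isolated vertices contribute at most $2N$. This gives
$$\mathbb E|S_{K^t}|\le2N+N\sum_{i\le t}p_i\lambda_i+N\sum_{i>t}K^{t-i}\lambda_i.$$
Divide by $N\lambda_t$ and sum over $t$. We obtain
$$\frac{T(1-1/K)}{\rho}\le\frac{2}{c-1}+\left(1+\frac1K\right)\frac{c}{c-1}+\frac{Tc}{K-c}=1+o(1).$$
Hence $\rho\ge(1-o(1))T$. ∎

## Ethical Implications

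Protecting recipients from a growing supply can conflict with serving as many people as possible. Theorems 2 and 4 show a second conflict: the best monotone guarantee requires withholding transplants that are feasible at the current supply. We do not recommend doing so. Our results measure these conflicts and leave their resolution to patients, clinicians, and policy-makers.

The bounds are worst-case statements. The hard markets are large and artificial, they rely on long exchange cycles, and we have not optimized the constants. Our theorems do not determine the price under the short cycle bounds used in practice, and the upper bounds do not cover altruistic donors or unpaired recipients.

## References

Andersson, T.; and Kratz, J. 2020. Pairwise kidney exchange over the blood group barrier. *Review of Economic Studies* 87(3): 1091–1133.

Aziz, H.; Cseh, Á.; Dickerson, J. P.; and McElfresh, D. C. 2021. Optimal kidney exchange with immunosuppressants. In *Proceedings of AAAI*. arXiv:2103.02253.

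Bernstein, A.; Disser, Y.; and Groß, M. 2017. General bounds for incremental maximization. In *Proceedings of ICALP*. arXiv:1705.10253.

Budish, E.; Che, Y.-K.; Kojima, F.; and Milgrom, P. 2013. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103(2): 585–623.

Delorme, M.; Liu, W.; and Manlove, D. 2025. Mathematical models and exact algorithms for kidney exchange problems with immunosuppressants. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2024.1071.

Dubins, L. E.; and Spanier, E. H. 1961. How to cut a cake fairly. *American Mathematical Monthly* 68(1): 1–17.

Heo, E. J.; Hong, S.; and Chun, Y. 2021. Kidney exchange with immunosuppressants. *Economic Theory* 72: 1–19.

Reed, B.; Robertson, N.; Seymour, P.; and Thomas, R. 1996. Packing directed circuits. *Combinatorica* 16(4): 535–554.

Turhan, B. 2026. Kidney exchange with outside options. arXiv:2612.37700.
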